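\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\nG}{n_{\mathcal{G}}}
\newcommand{\cg}{\mathrm{cg}}
\newcommand{\pg}{\mathrm{pg}}
\newcommand{\Kzero}{\K^{\cg}_{0}}
\newcommand{\Ksd}{\K^{\cg}_{\mathrm{sd}}}
\newcommand{\Kbig}{\K^{\cg}_{\mathrm{sd,big}}}
\newcommand{\Ksmall}{\K^{\cg}_{\mathrm{sd,small}}}
\newcommand{\Ksame}{\K^{\pg}_{\rightarrow}}
\newcommand{\Kdec}{\K^{\pg}_{\downarrow}}
\newcommand{\Keps}{\K_{\epsilon}}
\newcommand{\cdec}{c^{\alpha}_{\downarrow}}
\newcommand{\cbig}{c_{\mathrm{big}}}
\newcommand{\csmall}{c_{\mathrm{small}}}

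\begin{document}

\title{A Short Complexity Proof for a Subspace Acceleration Method\\
with a Group Sparsity-Inducing Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the method of Curtis, Dai, and Robinson for minimizing a smooth convex
function plus a weighted sum of group norms, and give a short, self-contained proof
of its $O(\epsilon^{-(2+p)})$ iteration bound, where $p>0$ is a parameter of the
method. A classical quadratic majorant of the Euclidean norm removes the need to
estimate how the gradient of the regularizer varies, and it lets one lemma cover both
line searches. The algorithm, the hypotheses, and the exponents are those of the
original theorem. Two examples show that the printed constants require correction.
The corrected bounds count all iterations whose optimality measure exceeds
$\epsilon$, and they imply the printed bounds when the lower eigenvalue bound in the
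hypotheses is chosen small enough.
\end{abstract}

\section{Introduction}\label{sec.intro}

This paper concerns the worst-case behavior of a reduced-space method for convex
optimization with group sparsity. The data are a smooth convex function
$f:\R^n\to\R$, a partition of the variables into $\nG$ groups, and weights
$\lambda_i>0$. With $[x]_i$ denoting the part of $x$ in group $i$, the problem is
\begin{equation}\label{prob}
\min_{x\in\R^n}\ F(x):=f(x)+r(x),\quad\text{where}\quad
r(x):=\sum_{i=1}^{\nG}\lambda_i\|[x]_i\|.
\end{equation}
Regularizers of this kind serve to keep or discard related variables
together~\cite{YL}.

Curtis, Dai, and Robinson~\cite{CDR} solve~\eqref{prob} by a method called
\texttt{FaRSA-Group}, which switches between proximal gradient (PG) steps and
projected Newton--conjugate gradient (CG) steps in a subspace. Their main
theorem~\cite[Theorem~4.1]{CDR} bounds by $O(\epsilon^{-(2+p)})$ the number of
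iterations at which a PG optimality measure exceeds $\epsilon$. We give a simpler
proof. A line search needs only an upper bound on the objective, and the norm has one
whose curvature depends on the base point alone:
\begin{equation}\label{majorant}
\|a+b\|\le\frac{\|a\|^2+\|a+b\|^2}{2\|a\|}
=\|a\|+\frac{a^Tb}{\|a\|}+\frac{\|b\|^2}{2\|a\|}
\qquad\text{for all $a\ne0$ and all $b$.}
\end{equation}
This holds however close the step passes to the origin. It yields an explicit radius
within which every trial step is accepted, and the decrease per iteration can be read
off from that radius.

The theorem cannot be proved exactly as printed, for two reasons. First, one constant
overlooks the acceptance of a unit CG step. Theorem~\ref{thm.main} amends that
constant and otherwise gives the printed bounds, or better ones, for each class of
descent iterations and for the number of iterations needed to reach accuracy
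$\epsilon$. Second, the printed total also counts later iterations at which the
measure climbs back above $\epsilon$. The argument in~\cite{CDR} does not cover all of
these, and they can violate the printed total. Theorem~\ref{thm.all} shows, by a
separate argument, that they cost only a constant factor. The printed statement
follows for all sufficiently small values of the eigenvalue bound $\mu_{\min}$
(Corollary~\ref{cor.printed}).

\subsection{State-of-the-art analyses}

We recall the earlier proof, and then the sources of the tools used here.

\textbf{Reduced-space methods.} The only earlier proof known to us is that
of~\cite{CDR}, which builds on the $\ell_1$ analysis of Chen, Curtis, and
Robinson~\cite{CCR}. It passes through ten lemmas. They include a Lipschitz estimate
for $\nabla r$ outside a family of balls, which is then integrated along the search
path; a three-case calculation with the soft-thresholding formula; and estimates of
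directional derivatives. It also imports a step-length lemma from~\cite{CCR}, and
sufficient-decrease and monotonicity results for the PG map from~\cite{Beck}. In our
proof of Theorem~\ref{thm.main}, these are replaced by~\eqref{majorant}, one
subgradient inequality, and one line search lemma. We keep from~\cite{CDR,CCR} the
classification of iterations, the telescoping sum, and the counting of zero groups. A
unit-step term like the one we restore already appears in~\cite{CCR}. Later hybrid
methods, such as those in~\cite{WYZ,XTY,Zhu}, are different algorithms with their own
analyses.

\textbf{First-order and majorization methods.} Inequality~\eqref{majorant} underlies
Weiszfeld's method for the Fermat--Weber problem~\cite{W}, and Beck and
Sabach~\cite{BS} use it there as a substitute for the descent lemma. We apply the same
idea to the projected CG search. Both parts of Lemma~\ref{lem.prox} are known; see
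Tseng and Yun~\cite{TY} for the first and Drusvyatskiy and Lewis~\cite{DL} for the
second. Lemma~\ref{lem.armijo} is the usual Armijo estimate, arranged so that
smoothness is needed only on a level set. We prove all of these facts below.

\subsection{Notation and assumptions}

Norms are Euclidean, and index sets $\I\subseteq\{1,\dots,\nG\}$ are sets of groups.
The vector $P_\I x$ agrees with $x$ on the groups in $\I$ and vanishes elsewhere. If
$[x]_i\ne0$, then $\nabla_iF(x)=[\nabla f(x)]_i+\lambda_i[x]_i/\|[x]_i\|$, and
$\nabla_\I F(x)$ collects these blocks for $i\in\I$. Such reduced vectors are padded
with zeros when they are used in $\R^n$. Our standing hypothesis
is~\cite[Assumption~1.1]{CDR}.

\begin{assumption}\label{ass.f}
The function $f$ is convex and $C^1$, and $\inf F>-\infty$. On the level set
$\Lev:=\{x:F(x)\le F(x_0)\}$ of the starting point, $\nabla f$ has norm at most $L_f$
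and has Lipschitz constant $L>0$.
\end{assumption}

Put $\lambda_{\max}:=\max_i\lambda_i$ and $\Gamma:=L_f+\lambda_{\max}\sqrt{\nG}$.
Every subgradient of $F$ at a point of $\Lev$ has norm at most $\Gamma$.

\subsection{Organization}

Section~\ref{sec.prelim} states three elementary estimates, and
Section~\ref{sec.alg} recalls the method. The bounds are proved in
Section~\ref{sec.analysis}. Section~\ref{sec.examples} shows that both corrections are
needed, and Section~\ref{sec.conclusion} concludes.

\section{Preliminaries}\label{sec.prelim}

The three lemmas of this section do not involve the algorithm. Their proofs, a few
lines each, are in Appendix~\ref{app.proofs}. Define the convex function $\psi_x$ and,
for $\alpha>0$, the PG step by
\[
\psi_x(v):=\nabla f(x)^Tv+r(x+v)-r(x),\qquad
s(x,\alpha):=\operatorname*{argmin}_v\big\{\psi_x(v)+\tfrac1{2\alpha}\|v\|^2\big\}.
\]
This minimization separates over the groups. Hence, for any $\I$, its optimality
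condition says that $v=P_\I s(x,\alpha)$ satisfies
\begin{equation}\label{subgrad}
\psi_x(w)\ge\psi_x(v)-\tfrac1\alpha v^T(w-v)\qquad\text{whenever } w=P_\I w.
\end{equation}
The choice $w=0$ bounds both the descent and the length of a PG step.

\begin{lemma}\label{lem.prox}
If $v=P_\I s(x,\alpha)$, then $\psi_x(v)\le-\|v\|^2/\alpha$, and
$\|v\|\le\alpha\|P_\I g\|$ for every $g\in\partial F(x)$.
\end{lemma}

For CG steps we use~\eqref{majorant} in the following form.

\begin{lemma}\label{lem.major}
If $\|[x]_i\|\ge\rho>0$ for all $i\in\I$, then
$\psi_x(v)\le\nabla_\I F(x)^Tv+\frac{\lambda_{\max}}{2\rho}\|v\|^2$ whenever
$v=P_\I v$.
\end{lemma}

The last lemma turns either bound on $\psi_x$ into a range of acceptable step sizes.

\begin{lemma}\label{lem.armijo}
Let $x\in\Lev$, $\eta\in(0,1)$, $\delta>0$, and $M\ge0$, and suppose that
$\psi_x(td)\le-t\delta+\frac12Mt^2\|d\|^2$ for all $t\in[0,1]$. Then
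$F(x+td)\le F(x)-\eta t\delta$ for every $t\in(0,1]$ with
$t(L+M)\|d\|^2\le2(1-\eta)\delta$.
\end{lemma}

\section{Algorithm Framework}\label{sec.alg}

We restate~\cite[Algorithms~1--4]{CDR}. The inputs are $x_0$, $\alpha_0\in(0,1]$,
and constants $\varphi,\xi,\eta,\zeta\in(0,1)$, $\kappa_1,\kappa_2,p>0$, and
$\theta\in(0,\pi/2)$.

\subsection{Main algorithm}

Iteration $k$ computes $s_k:=s(x_k,\alpha_k)$ and the sets
\begin{align*}
\bar\I^\cg_k&:=\{i:[x_k]_i\ne0,\ [x_k+s_k]_i\ne0,\
\|[x_k]_i\|\ge\kappa_1\|\nabla_iF(x_k)\|\},\\
\I^\cg_k&:=\{i\in\bar\I^\cg_k:\|[x_k]_i\|\ge\kappa_2\|\nabla_{\bar\I^\cg_k}F(x_k)\|^p\},
\qquad \I^\pg_k:=\{1,\dots,\nG\}\setminus\I^\cg_k.
\end{align*}
The optimality measure is $\chi_k:=\max\{\chi^\cg_k,\chi^\pg_k\}$, where
$\chi^\cg_k:=\|P_{\I^\cg_k}s_k\|$ and $\chi^\pg_k:=\|P_{\I^\pg_k}s_k\|$. If
$\chi^\pg_k\le\chi^\cg_k$, then $k$ is a \emph{CG iteration} and a set
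$\I_k\subseteq\I^\cg_k$ is selected. Otherwise $k$ is a \emph{PG iteration} and
$\I_k\subseteq\I^\pg_k$ is selected. In both cases any set is allowed for which
$v_k:=P_{\I_k}s_k$ satisfies $\|v_k\|\ge\varphi\chi_k$.

\subsection{CG direction and projected search}

A CG iteration sets $\alpha_{k+1}:=\alpha_k$ and $g_k:=\nabla_{\I_k}F(x_k)$. It picks
a symmetric positive-definite matrix $H_k$ and a direction $d_k$, supported on $\I_k$,
such that
\begin{equation}\label{direction}
g_k^Td_k\le-\frac{\|g_k\|^4}{g_k^TH_kg_k}
\qquad\text{and}\qquad g_k^Td_k+\tfrac12d_k^TH_kd_k\le0.
\end{equation}
A bound on the residual $\|H_kd_k+g_k\|$ is also imposed in~\cite{CDR}, but we do not
use it. The direction $-H_k^{-1}g_k$ meets all three requirements. For $i\in\I_k$, let
\begin{align*}
\bar\rho_{k,i}&:=\min\big\{\max\{\kappa_1\|\nabla_iF(x_k)\|,\,
\kappa_2\|\nabla_{\I^\cg_k}F(x_k)\|^p\},\ \sin\theta\,\|[x_k]_i\|\big\},\\
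\tau_{k,i}&:=\inf\{\tau\ge0:\|[x_k+\tau d_k]_i\|\le\bar\rho_{k,i}\}\in(0,\infty],
\end{align*}
and let $\tau_k:=\min_{i\in\I_k}\tau_{k,i}$. For $t=1,\xi,\xi^2,\dots$, the trial
point $y$ is $x_k+td_k$ with every group $i\in\I_k$ such that $\tau_{k,i}\le t$ reset
to zero. The next iterate is the first $y$ for which either
\begin{itemize}
\item $t\ge\tau_k$ and $F(y)\le F(x_k)$, in which case we write $k\in\Kzero$; or
\item $t<\tau_k$ and $F(y)\le F(x_k)+\eta t\,g_k^Td_k$, in which case we write
$k\in\Ksd$.
\end{itemize}

\subsection{Line search along a PG step}

A PG iteration sets $x_{k+1}:=x_k+tv_k$ for the first $t\in\{1,\xi,\xi^2,\dots\}$ with
\begin{equation}\label{pgtest}
F(x_k+tv_k)\le F(x_k)-\eta t\|v_k\|^2/\alpha_k.
\end{equation}
If $t=1$, then $\alpha_{k+1}:=\alpha_k$ and we write $k\in\Ksame$. Otherwise
$\alpha_{k+1}:=\zeta\alpha_k$ and we write $k\in\Kdec$.

\section{Analysis}\label{sec.analysis}

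If $\chi_k=0$, then $s_k=0$ and $x_k$ solves~\eqref{prob}. Following~\cite{CDR}, we
set this case aside and assume uniform bounds on $H_k$.

\begin{assumption}\label{ass.run}
Every $\chi_k$ is positive, and the eigenvalues of all the matrices $H_k$ lie in an
interval $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$.
\end{assumption}

Each acceptance test forces $\Delta_k:=F(x_k)-F(x_{k+1})\ge0$. Thus all iterates lie
in $\Lev$, and $\Delta:=\sum_k\Delta_k=F(x_0)-\lim_kF(x_k)$ is finite. The definitions
and Lemma~\ref{lem.prox} give
\begin{equation}\label{sizes}
\varphi\chi_k\le\|v_k\|\le\chi_k\le\|s_k\|\le\min\{\sqrt2\,\chi_k,\ \Gamma\}.
\end{equation}
With $\omega:=\mu_{\min}/(2\mu_{\max})$, the constants of~\cite{CDR} are\footnote{The
formula for $\cdec$ is printed in~\cite{CDR} with $\xi$ in place of $\zeta$, although
the algorithm reduces $\alpha_k$ by the factor $\zeta$.}
\begin{gather*}
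c_1:=\eta\xi\omega\kappa_2(1-\sin\theta)\varphi^{1+p},\qquad
\hat c_2:=\frac{2\eta(1-\eta)\xi\omega^2\kappa_2\varphi^{2+p}}
{L\kappa_2\Gamma^p+\lambda_{\max}},\qquad
c_3:=\frac{\eta\varphi^2}{\alpha_0},\\
\cdec:=\max\Big\{0,\Big\lceil\log\Big(\frac{\alpha_0L}{2(1-\eta)}\Big)
\Big/\log(\zeta^{-1})\Big\rceil\Big\}.
\end{gather*}
In place of $\hat c_2$ we use
\[
c_2:=\min\Big\{\hat c_2,\ \frac{\eta\varphi^{2+p}}{\mu_{\max}\Gamma^p}\Big\}.
\]
Since $\hat c_2\le2\eta\omega^2\varphi^{2+p}/(L\Gamma^p)$, we have $c_2=\hat c_2$
whenever $\mu_{\min}^2\le2L\mu_{\max}$. This can always be arranged by lowering
$\mu_{\min}$.

\subsection{Complexity result}\label{sec.complexity}

We apply Lemma~\ref{lem.armijo} once to each type of step, starting with the PG step.

\begin{lemma}\label{lem.pg}
For every $k$, inequality~\eqref{pgtest} holds for all $t\in(0,1]$ with
$t\alpha_kL\le2(1-\eta)$. The PG search therefore terminates, $|\Kdec|\le\cdec$, and
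$\Delta_k\ge c_3\chi_k^2$ for $k\in\Ksame$.
\end{lemma}

\begin{proof}
By convexity and Lemma~\ref{lem.prox},
$\psi_{x_k}(tv_k)\le t\psi_{x_k}(v_k)\le-t\|v_k\|^2/\alpha_k$ for $t\in[0,1]$. So
Lemma~\ref{lem.armijo} with $M=0$ gives the first claim. After $\cdec$ reductions we
have $\alpha_kL\le2(1-\eta)$, and $t=1$ is accepted from then on. The last claim
is~\eqref{pgtest} with $t=1$, $\|v_k\|\ge\varphi\chi_k$, and $\alpha_k\le\alpha_0$.
\end{proof}

For the CG step, we exhibit a radius within which no trial step is rejected.

\begin{lemma}\label{lem.cg}
The CG search terminates, and
$\Delta_k\ge\min\{c_1\chi_k^{1+p},c_2\chi_k^{2+p}\}$ for $k\in\Ksd$.
\end{lemma}

\begin{proof}
Put $\gamma:=\|g_k\|$, $\delta:=-g_k^Td_k$, and $\rho:=\kappa_2\gamma^p$.
Lemma~\ref{lem.prox} gives $0<\varphi\chi_k\le\|v_k\|\le\gamma\le\Gamma$, and the
definition of $\I^\cg_k$ gives $\|[x_k]_i\|\ge\rho$ for $i\in\I_k$. The two
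conditions in~\eqref{direction}, followed by their product, yield
\begin{equation}\label{angle}
\delta\ge\gamma^2/\mu_{\max},\qquad
\delta\ge\tfrac12\mu_{\min}\|d_k\|^2,\qquad
\delta\ge\sqrt\omega\,\gamma\|d_k\|\ge\omega\gamma\|d_k\|.
\end{equation}
By the triangle inequality,
\begin{equation}\label{ball}
\tau_{k,i}\|[d_k]_i\|\ge(1-\sin\theta)\|[x_k]_i\|
\qquad\text{whenever }\tau_{k,i}<\infty.
\end{equation}
Consider a trial step size $t$ with
\[
t\|d_k\|<R:=\min\Big\{(1-\sin\theta)\rho,\
\frac{2(1-\eta)\omega\gamma}{L+\lambda_{\max}/\rho}\Big\}.
\]
Then $t<\tau_k$ by~\eqref{ball}, and
$t(L+\lambda_{\max}/\rho)\|d_k\|^2\le2(1-\eta)\delta$ by~\eqref{angle}. So $t$ is
accepted, by Lemmas~\ref{lem.major} and~\ref{lem.armijo} with
$M=\lambda_{\max}/\rho$. The search therefore stops, either with $t=1$ or with
$t\|d_k\|\ge\xi R$. For $k\in\Ksd$, we conclude from~\eqref{angle} that
\[
\Delta_k\ge\eta t\delta
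\ge\eta\min\{\gamma^2/\mu_{\max},\ \xi\omega\gamma R\}
\ge\min\{c_1(\gamma/\varphi)^{1+p},\ c_2(\gamma/\varphi)^{2+p}\}.
\]
The last step uses $\gamma^2\ge\gamma^{2+p}/\Gamma^p$ and
$L+\lambda_{\max}/\rho\le(L\kappa_2\Gamma^p+\lambda_{\max})/(\kappa_2\gamma^p)$.
Finally, $\gamma/\varphi\ge\chi_k$.
\end{proof}

It remains to add up the decreases. Call a maximal string of consecutive CG
iterations a \emph{phase}. A CG iteration leaves zero groups unchanged, and one in
$\Kzero$ creates a new zero group. Hence
\begin{equation}\label{phase}
\text{each phase contains at most $\nG$ elements of $\Kzero$.}
\end{equation}
As in~\cite{CDR}, let $\Keps:=\{k:\chi_k>\epsilon\}$,
$\Kbig:=\{k\in\Ksd:\chi_k\ge c_1/c_2\}$, and $\Ksmall:=\Ksd\setminus\Kbig$, and put
$c_\pg:=\Delta/c_3$, $\cbig:=\Delta/c_1$, and $\csmall:=\Delta/c_2$.

\begin{theorem}\label{thm.main}
Under Assumptions~\ref{ass.f} and~\ref{ass.run}, for every $\epsilon>0$,
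\begin{equation}\label{classes}
|\Ksame\cap\Keps|\le c_\pg\epsilon^{-2},\quad
|\Kbig\cap\Keps|\le\cbig\epsilon^{-(1+p)},\quad
|\Ksmall\cap\Keps|\le\csmall\epsilon^{-(2+p)}.
\end{equation}
Moreover, both $|\Keps\setminus\Kzero|$ and the first index $k$ with
$\chi_k\le\epsilon$ are at most
\[
N_\epsilon:=(1+\nG)(\cdec+c_\pg\epsilon^{-2})
+\cbig\epsilon^{-(1+p)}+\csmall\epsilon^{-(2+p)}+\nG,
\]
where the term with $\csmall$ is omitted if $\epsilon\ge c_1/c_2$.
\end{theorem}

\begin{proof}
On the three sets in~\eqref{classes}, Lemmas~\ref{lem.pg} and~\ref{lem.cg} bound
$\Delta_k$ below by $c_3\epsilon^2$, $c_1\epsilon^{1+p}$, and $c_2\epsilon^{2+p}$,
respectively. Since $\sum_k\Delta_k=\Delta$, this proves~\eqref{classes}. The third
set is empty if $\epsilon\ge c_1/c_2$. With $|\Kdec|\le\cdec$, the bound on
$|\Keps\setminus\Kzero|$ follows.

Now suppose that $0,\dots,k-1$ all lie in $\Keps$, and that $n_\pg$ of them are PG
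iterations. Then $n_\pg\le\cdec+c_\pg\epsilon^{-2}$, and by~\eqref{phase} at most
$\nG(n_\pg+1)$ of them lie in $\Kzero$. Adding those in $\Ksd$ gives
$k\le N_\epsilon$.
\end{proof}

For comparison, \cite[Theorem~4.1]{CDR} uses $\hat c_2$ for $c_2$ throughout. It
asserts~\eqref{classes} with $1$ added to each right-hand side, together with
\begin{equation}\label{printed}
|\Keps|\le\big(\cdec+c_\pg\epsilon^{-2}+\cbig\epsilon^{-(1+p)}
+\csmall\epsilon^{-(2+p)}+3\big)(1+\nG)+\nG,
\end{equation}
where, for $\epsilon\ge c_1/c_2$, the term with $\csmall$ is omitted and $3$ becomes
$2$. When $c_2=\hat c_2$, this right-hand side exceeds $N_\epsilon$. Note also that,
by~\eqref{angle}, our proof allows $\sqrt\omega$ in place of $\omega$ in the
constants.

The derivation of~\eqref{printed} in~\cite{CDR} charges the elements of $\Kzero$ to
neighboring iterations of the other types. This is valid until the first index with
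$\chi_k\le\epsilon$. Afterwards those neighbors may lie outside $\Keps$,
where~\eqref{classes} does not count them. The next subsection supplies this missing
part, which has no counterpart in the original proof.

\subsection{Iterations after the first approximate solution}\label{sec.tail}

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on the
constants of the algorithm and on $\alpha_0$, $L$, $L_f$, $\lambda_{\max}$, $\nG$,
$\mu_{\min}$, and $\mu_{\max}$. For example, $1/\alpha_k\lesssim1$ by
Lemma~\ref{lem.pg}, and $\chi_k\lesssim1$ by~\eqref{sizes}. Let
$h_k:=\|x_{k+1}-x_k\|$. We first record three estimates for a single step.

\begin{lemma}\label{lem.step}
Let $k$ be a CG iteration. Then \textup{(i)} $\|g_k\|^2\lesssim\chi_k$;
\textup{(ii)} $\chi_kh_k\lesssim\Delta_k$ if $k\in\Ksd$; and
\textup{(iii)} $\kappa_2\|g_k\|^p\le h_k\lesssim\|g_k\|$ if $k\in\Kzero$.
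\end{lemma}

\begin{proof}
(i) Let $i\in\I_k$, $a:=[x_k]_i$, and $b:=[s_k]_i$. Both $a$ and $a+b$ are nonzero, so
the optimality condition for $s_k$ and the triangle inequality give
\[
\|[g_k]_i\|
=\Big\|-\frac b{\alpha_k}+\lambda_i\Big(\frac a{\|a\|}-\frac{a+b}{\|a+b\|}\Big)\Big\|
\le\Big(\frac1{\alpha_k}+\frac{2\lambda_i}{\|a\|}\Big)\|b\|.
\]
Multiply by $\|[g_k]_i\|\le\min\{\Gamma,\|a\|/\kappa_1\}$, use $\|b\|\le\chi_k$, and
sum over $i$.

(ii) By~\eqref{angle},
$\Delta_k\ge\eta\omega\|g_k\|h_k\ge\eta\omega\varphi\chi_kh_k$.

(iii) A group of norm at least $\kappa_2\|g_k\|^p$ is reset to zero, which gives the
lower bound. By~\eqref{ball} and $t\le1$, each group $i$ moves by at most
$\|[d_k]_i\|/(1-\sin\theta)$. The second inequality in~\eqref{angle} gives
$\|d_k\|\le2\|g_k\|/\mu_{\min}$.
\end{proof}

Next we show that the measure can become large during a phase only if the objective
has already decreased.

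\begin{lemma}\label{lem.climb}
Let $j\in\Ksame$ and $k>j$. Suppose that every $l\in\{j+1,\dots,k\}$ is a CG
iteration with $\chi_l\le\chi_k$. Then $\chi_k^3\lesssim D:=F(x_j)-F(x_k)$.
\end{lemma}

\begin{proof}
Choose $m\in\{j+1,\dots,k\}$ with $\chi_m$ smallest, and let
$h:=\sum_{l=m}^{k-1}h_l$. Since $\alpha_{j+1}=\alpha_j\le1$ and proximal maps are
nonexpansive, $\|s_{j+1}-s_j\|\le(2+L)h_j\le(2+L)\chi_j$. Hence
\begin{equation}\label{path}
\chi_m\le\chi_{j+1}\lesssim\chi_j\lesssim\sqrt D
\qquad\text{and}\qquad
\chi_mh\lesssim D+\chi_m\sqrt{\chi_k}.
\end{equation}
The first chain uses~\eqref{sizes} and $D\ge\Delta_j\ge c_3\chi_j^2$. For the second
bound, Lemma~\ref{lem.step} gives $\chi_mh_l\lesssim\Delta_l$ when $l\in\Ksd$, and
$h_l\lesssim\sqrt{\chi_k}$ for the at most $\nG$ indices $l\in\Kzero$.

Let $\J:=\I_m\cup\dots\cup\I_k$. For $i\in\J$, take the first $l\ge m$ with
$i\in\I_l$. Then $[x_m]_i=[x_l]_i\ne0$, so
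$\|\nabla_iF(x_m)\|\le\|g_l\|+Lh$. Thus
$\|\nabla_\J F(x_m)\|\lesssim h+\sqrt{\chi_k}$ by Lemma~\ref{lem.step}(i).

Let $z:=x_k+tv_k$ with $t:=\min\{1,2(1-\eta)/L\}$. Lemma~\ref{lem.pg} gives
$\chi_k^2\lesssim F(x_k)-F(z)\le F(x_m)-F(z)$. The vector $w:=z-x_m$ is supported on
$\J$, and $\|w\|\le h+\chi_k\lesssim h+\sqrt{\chi_k}$. With $v:=P_\J s_m$, we use in
turn the convexity of $f$, inequality~\eqref{subgrad}, and the convexity of $r$ to get
\[
F(z)-F(x_m)\ge\psi_{x_m}(w)\ge\psi_{x_m}(v)-v^Tw/\alpha_m
\ge v^T\big(\nabla_\J F(x_m)-w/\alpha_m\big).
\]
Since $\|v\|\le\sqrt2\,\chi_m$, these estimates and~\eqref{path} give
\[
\chi_k^2\lesssim\chi_m\big(h+\sqrt{\chi_k}\big)\lesssim D+\sqrt{D\chi_k}.
\]
Whichever term on the right is larger, $\chi_k^3\lesssim D$ follows, because
$\chi_k\lesssim1$.
\end{proof}

We can now count all of $\Keps$, in both ranges of $\epsilon$.

\begin{theorem}\label{thm.all}
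Under Assumptions~\ref{ass.f} and~\ref{ass.run}, $|\Keps|\lesssim N_\epsilon$ for all
$\epsilon>0$. In particular, $\chi_k\to0$.
\end{theorem}

\begin{proof}
All but at most $1+\cdec$ phases directly follow some $j\in\Ksame$. If such a phase
meets $\Keps$, first at the index $k$, then Lemma~\ref{lem.climb} gives
$\epsilon^3\lesssim\Delta_j+\dots+\Delta_{k-1}$. Different phases give disjoint sums,
so~\eqref{phase} yields
\begin{equation}\label{cubic}
|\Kzero\cap\Keps|\lesssim1+\Delta\epsilon^{-3}\qquad\text{for all }\epsilon>0.
\end{equation}
We may assume that $\epsilon<\Gamma$, since $\Keps$ is otherwise empty. We claim that
$|\Kzero\cap\Keps|\lesssim1+\Delta\epsilon^{-(2+p)}$. For $p\ge1$ this follows
from~\eqref{cubic}. For $p<1$, parts (iii) and (i) of Lemma~\ref{lem.step} give
$1\lesssim\|g_k\|^2\lesssim\chi_k$ for all $k\in\Kzero$. So
$\Kzero\subseteq\K_{\epsilon_0}$ for some $\epsilon_0$ with $1/\epsilon_0\lesssim1$,
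and~\eqref{cubic} at $\epsilon_0$ gives $|\Kzero|\lesssim1+\Delta$, which proves the
claim.

Finally, $1\le N_\epsilon$ and $\Delta\epsilon^{-(2+p)}\le c_2N_\epsilon$. The latter
comes from the term with $\csmall$ if $\epsilon<c_1/c_2$, and from the term with
$\cbig$ otherwise. Theorem~\ref{thm.main} bounds the rest of $\Keps$.
\end{proof}

Lowering $\mu_{\min}$ preserves Assumption~\ref{ass.run} and does not affect the
iterates. This freedom absorbs both corrections.

\begin{corollary}\label{cor.printed}
For any run satisfying Assumptions~\ref{ass.f} and~\ref{ass.run} and every
sufficiently small choice of $\mu_{\min}$, the bounds of~\cite[Theorem~4.1]{CDR} hold
as printed for all $\epsilon>0$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm.all}, the run has a constant $C'$ such that
$|\Keps|\le C'\epsilon^{-(2+p)}$ for $\epsilon<\Gamma$, and $\Keps$ is empty for
$\epsilon\ge\Gamma$. Also $\Delta>0$, since by~\eqref{phase} some iteration lies
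outside $\Kzero$. For all small enough $\mu_{\min}$ we therefore have $c_2=\hat c_2$,
$c_1/c_2\ge\Gamma$, and $\csmall\ge C'$. Then~\eqref{printed} holds,
and~\eqref{classes} gives the other three bounds.
\end{proof}

\section{Examples}\label{sec.examples}

We show that, for a general admissible $\mu_{\min}$, neither correction can be
dropped. Both examples use scalar groups, $\lambda_i=1$, and $f(x)=Q(x)-\sum_i[x]_i$
with $Q$ a convex quadratic and $L=1$. Thus $F=Q$ on the nonnegative orthant, and
$[s(x,\alpha)]_i=-\alpha[\nabla Q(x)]_i$ whenever $[x-\alpha\nabla Q(x)]_i\ge0$. We
take $\alpha_0=\kappa_1=\kappa_2=1$, $p=2$, $\xi=\eta=\zeta=\frac12$, the largest
permitted $\I_k$, and $d_k=-H_k^{-1}g_k$.

\subsection{Unit steps}

Let $Q(x)=\frac12(x-1)^2$, $x_0=2$, and $H_k=\mu=\mu_{\min}=\mu_{\max}>1$. Any
$x_k\in(1,2]$ gives a CG iteration with $\chi_k=g_k=x_k-1$ and
$\bar\rho_{k,1}\le1<x_k+d_k$. So $\tau_k>1$, and the unit step passes the descent
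test. Hence $\chi_k=(1-1/\mu)^k$, and every $k<\mu/2$ lies in $\Ksd\cap\K_{1/2}$. The
printed bounds do not depend on $\mu$, so they fail for large $\mu$.

\subsection{Repeated loss of accuracy}

Let $\sigma\le\frac18$ be a power of $2$, and put $a:=\frac1{2\sigma}+\sigma$ and
$b:=\frac1{2\sigma}-\frac\sigma2$. Take
\[
Q(u,v,w)=\sigma u+\tfrac12(v-\sigma)^2+\tfrac14(w-2\sigma)^2,
\qquad x_0=(2/\sigma,0,0).
\]
Then $F\ge0$, $\Delta\le3$, and $L_f=5$ is valid for every $\sigma$. From $(u,0,0)$
with $u\ge1/\sigma$, the method can perform the following cycle.
\begin{enumerate}
\item Here $s_k=(-\sigma,\sigma,\sigma)$ and $\I^\cg_k=\{1\}$. A unit PG step leads to
$(u,\sigma,\sigma)$.
\item Now $\I^\cg_k=\{1,2,3\}$ and $g_k=(\sigma,0,-\sigma/2)$. With $d_k=(-a,1,-1)$,
the first trial point is $(u-a,1+\sigma,0)$. It lowers $F$ by $\sigma^2/4$ and is
accepted.
\item Now $\I^\cg_k=\{1,2\}$, $g_k=(\sigma,1)$, and $\chi_k=\chi^\cg_k>1$. With
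$d_k=(b/\sigma)(1,-1)$, the trial point for $t\ge\sigma$ is $(u-a+tb/\sigma,0,0)$,
and it changes $F$ by $(t-\sigma)b$. So $t=\sigma$ is accepted, and the new iterate is
$(u-\frac32\sigma,0,0)$.
\end{enumerate}
Each of the two directions equals $-H_k^{-1}g_k$ for the BFGS matrix
\[
H_k=\frac{g_kg_k^T}{-g_k^Td_k}+\sigma^2\Big(I-\frac{d_kd_k^T}{\|d_k\|^2}\Big),
\]
and in both cases $H_k/\sigma^2$ has a positive-definite limit as $\sigma\to0$. Once a
cycle ends with $u<1/\sigma$, continue with $H_k=3\sigma^2I$. Each later iteration
keeps $w\ge0$, and it either sets $w=0$ or multiplies $w-2\sigma$ by one of the
nonzero numbers $1$, $1-t\alpha_k/2$, and $1-t/(6\sigma^2)$. So $\chi_k$ never
vanishes.

Assumption~\ref{ass.run} thus holds with $\mu_{\min}$ and $\mu_{\max}$ equal to fixed
multiples of $\sigma^2$. As $\sigma\to0$, we have $c_2=\hat c_2$, and the right-hand
side of~\eqref{printed} at $\epsilon=1$ stays bounded. However, the cycle occurs at
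least $2/(3\sigma^2)$ times, so $|\K_1|\to\infty$. The factor in
Theorem~\ref{thm.all} therefore cannot be an absolute constant.

\section{Conclusion}\label{sec.conclusion}

The iteration bound for \texttt{FaRSA-Group} follows from a subgradient inequality,
the majorant~\eqref{majorant}, and one Armijo estimate (Theorem~\ref{thm.main}). A
further convexity argument extends it to all iterations whose measure exceeds the
tolerance (Theorem~\ref{thm.all}). Neither result needs a bounded level set or the
existence of a minimizer. The rates stated by Curtis, Dai, and Robinson are thus
correct under their hypotheses, and only the constants require adjustment.

\appendix
\section{Proofs}\label{app.proofs}

\noindent\textbf{Proof of Lemma~\ref{lem.prox}.}
Setting $w=0$ in~\eqref{subgrad} gives $\psi_x(v)\le-\|v\|^2/\alpha$. If
$g\in\partial F(x)$, then $g-\nabla f(x)\in\partial r(x)$, so
$\psi_x(v)\ge g^Tv\ge-\|P_\I g\|\|v\|$. Comparing the two bounds gives the second
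claim.\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem.major}.}
Inequality~\eqref{majorant} is a rearrangement of $(\|a+b\|-\|a\|)^2\ge0$. Apply it
with $a=[x]_i$ and $b=[v]_i$, multiply by $\lambda_i$, sum over $i\in\I$, and add
$\nabla f(x)^Tv$.\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem.armijo}.}
Let $e(u):=F(x+ud)-F(x)+\eta u\delta$. Since $f$ is differentiable,
$e(u)\le-(1-\eta)u\delta+o(u)$, which is negative for small $u>0$. If $e(t)>0$, then
$e(u)=0$ for some $u\in(0,t)$. In that case $x+ud\in\Lev$, and the convex set $\Lev$
contains the segment from $x$ to $x+ud$. The Lipschitz bound on this segment gives
$f(x+ud)\le f(x)+u\nabla f(x)^Td+\frac12Lu^2\|d\|^2$. Hence
\[
0=e(u)\le u\big(\tfrac12u(L+M)\|d\|^2-(1-\eta)\delta\big)
\le u(1-\eta)\delta\,(u/t-1)<0,
\]
a contradiction.\qed

\begin{thebibliography}{99}

\bibitem{Beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

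\bibitem{BS} A.~Beck and S.~Sabach. Weiszfeld's method: old and new results.
\emph{J. Optim. Theory Appl.}, 164:1--40, 2015.

\bibitem{CCR} T.~Chen, F.~E. Curtis, and D.~P. Robinson. A reduced-space algorithm for
minimizing $\ell_1$-regularized convex functions. \emph{SIAM J. Optim.}, 27, 2017.
arXiv:1602.07018.

\bibitem{CDR} F.~E. Curtis, Y.~Dai, and D.~P. Robinson. A subspace acceleration method
for minimization involving a group sparsity-inducing regularizer. arXiv:2007.14951,
July 2020. All numbering and comments here refer to this version; the later journal
version was not consulted.

\bibitem{DL} D.~Drusvyatskiy and A.~S. Lewis. Error bounds, quadratic growth, and
linear convergence of proximal methods. \emph{Math. Oper. Res.}, 43:919--948, 2018.

\bibitem{TY} P.~Tseng and S.~Yun. A coordinate gradient descent method for nonsmooth
separable minimization. \emph{Math. Program.}, 117:387--423, 2009.

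\bibitem{WYZ} H.~Wang, X.~Yang, and Y.~Zhu. Alternating iteratively reweighted
$\ell_1$ and subspace Newton algorithms for nonconvex sparse optimization.
arXiv:2407.17216, 2024.

\bibitem{W} E.~Weiszfeld. Sur le point pour lequel la somme des distances de $n$
points donn\'es est minimum. \emph{T\^ohoku Math. J.}, 43:355--386, 1937.

\bibitem{XTY} Z.~Xia, M.~Tao, and G.~Yin. KL-guided support selection and subspace
cubic Newton methods for sparse optimization. arXiv:2611.22940, 2026.

\bibitem{YL} M.~Yuan and Y.~Lin. Model selection and estimation in regression with
grouped variables. \emph{J. R. Stat. Soc. Ser. B}, 68:49--67, 2006.

\bibitem{Zhu} H.~Zhu. On the complexity of proximal gradient and proximal
gradient-Newton-CG methods for $\ell_1$-regularized optimization. arXiv:2504.15752,
2025.

\end{thebibliography}

\end{document}
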